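# Limits of Tail Extrapolation for the Differentially Private Gini Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** When incomes are heavy tailed, a differentially private Gini index suffers either large noise or large clipping bias. Lan and Reiter (2025) suggest correcting the bias with a Pareto or shape-constrained tail model. We determine how much a family of such models can help. We consider $n$ i.i.d. incomes with mean bounded below, and a budget $\epsilon\le1$ with $n\epsilon$ large. Beyond a public threshold, the tail is a mixture of Pareto laws with exponents at least a known $\alpha\in(1,2)$. The minimax error for the population Gini index then has three regimes. For $\epsilon\le n^{-1/2}$, its exact order is $(n\epsilon\sqrt{\log n\epsilon})^{-(2/\pi)\arccos(1/\alpha)}$. For $\epsilon\ge n^{1/\pi-1/2}$, privacy costs at most a factor of order $\log^2n$, and the exponent $1/\pi-1/2$ is sharp for every such $\alpha$. In between, we find the error up to logarithmic factors by solving a free boundary problem. If only finitely many of the shape constraints defining Pareto mixtures are imposed, clipping is optimal up to logarithmic factors. For the Gini index of the confidential data, under the mixture model with $\epsilon\ge n^{1/\pi-1/2}$, the optimal error has order $n^{-(1-1/\alpha)}$. This removes the entire factor $1/\epsilon$ in Lan and Reiter's noise scale.

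*Keywords:* clipping; heavy tails; minimax; Pareto mixture; top-coding.

## 1 Introduction

The Gini index depends heavily on the largest incomes in a population. These are commonly described by a Pareto law, with an exponent between one and two in highly unequal countries (Atkinson et al. 2011). A few records then hold a visible share of total income, and differential privacy requires an agency to conceal their influence.

Lan and Reiter (2025) release the Gini index with noise calibrated to smooth sensitivity (Nissim et al. 2007), and Li and Reiter (2026) treat generalized entropy indices. For $n$ Pareto incomes with exponent $\alpha$, the noise scale in Lan and Reiter's implementation has order at least $n^{-(1-1/\alpha)}/\epsilon$; see Section 5. For data with a large range, they propose clipping at an upper quantile and correcting the result with a Pareto or shape-constrained tail. They leave this proposal open. It raises the question studied here: how much accuracy can a tail model buy?

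In this article, we answer the question for a nested family of models. We assume i.i.d. incomes, a public threshold beyond which the model holds, a lower bound on the mean, and a known lower bound $\alpha\in(1,2)$ on the tail exponent. The smallest model consists of mixtures of Pareto tails, which arise when groups with different exponents are pooled. The larger models keep only finitely many of its shape constraints. We take $\epsilon\le1$ and $n\epsilon$ large.

With finitely many constraints, no mechanism improves on the clipping rate $(n\epsilon)^{-(1-1/\alpha)}$ by more than logarithmic factors (Theorem 4.1). For Pareto mixtures the gain is polynomial, and we find the optimal exponent at every budget (Theorem 4.2). Privacy stops affecting that exponent exactly at $\epsilon=n^{1/\pi-1/2}$, whatever the value of $\alpha$. Between $n^{-1/2}$ and this threshold, the error is polynomially larger than the sum of the non-private rate and the small-budget rate. We also transfer these results to Lan and Reiter's target, the index of the confidential data (Theorem 4.3). Our mechanisms satisfy pure differential privacy on every dataset. Our lower bounds cover all $(\epsilon,\delta)$-private mechanisms with $\delta\le\epsilon/2$.

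The clipping rate is familiar from private mean estimation under moment bounds (Barber and Duchi 2014; Kamath et al. 2020). Amin et al. (2019) and Joseph and Kulesza (2026) study the choice of clipping level. Without privacy, Peng (2001) and Cowell and Flachaire (2007) fit Pareto tails to estimate means and inequality indices. Our pairing of linear estimators with two-point bounds follows Donoho and Liu (1991) and Polyanskiy and Wu (2019), who also use complex analysis to find exponents. Brown and Grabovsky (2024) obtain a related arcsine exponent for extrapolating completely monotone functions. The non-private rate below is a calculation of that kind, and we derive it only as a benchmark. The contribution here is the private problem, in which bias, variance and sensitivity must be controlled together.

Section 2 defines the models, and Section 3 describes the mechanism. Section 4 proves the upper and lower bounds, with one construction deferred to the Appendix. Section 5 compares the rates numerically, and Section 6 discusses limitations.

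## 2 Background

Let $X=(x_1,\dots,x_n)\in[0,\infty)^n$ be the confidential incomes, with empirical distribution $F_n$. For a distribution $F$, let $\bar F(x)$ be the probability of exceeding $x$.

### 2.1 Gini Index

Define
$$
\mu(F)=\int_0^\infty\bar F(x)\,dx,\qquad N(F)=\int_0^\infty\bar F(x)^2\,dx,\qquad g(F)=1-\frac{N(F)}{\mu(F)} .
$$
Then $g(X):=g(F_n)=\sum_{i,j}|x_i-x_j|/(2n^2\bar x)$. We set $g(X)=0$ when all incomes are zero. Lan and Reiter also use $n\,g(X)/(n-1)$, which differs by $O(1/n)$ and obeys the same theorems. For two distributions, with the obvious notation,
$$
g_1-g_0=\frac{(1-g_0)(\mu_1-\mu_0)-(N_1-N_0)}{\mu_1}. \tag{1}
$$

### 2.2 Differential Privacy

Two datasets are neighbors if they differ in one entry. A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(X)\in S)\le e^\epsilon\Pr(\mathcal M(X')\in S)+\delta$ for all neighbors and all measurable $S$. Adding Laplace noise of scale $\Delta/\epsilon$ to a statistic of global sensitivity $\Delta$ gives $(\epsilon,0)$-DP, and budgets add under composition (Dwork et al. 2006).

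Throughout, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/2$. The definition bounds the total variation distance between outputs on neighbors:
$$
\mathrm{TV}\{\mathcal M(X),\mathcal M(X')\}\le1-e^{-\epsilon}(1-\delta)\le\min\{3\epsilon/2,\;1-1/(2e)\}. \tag{2}
$$
For any random variables $M_0,M_1$ and numbers $g_0,g_1$, integrating over the common part of the two laws gives
$$
E|M_0-g_0|+E|M_1-g_1|\ge\{1-\mathrm{TV}(M_0,M_1)\}\,|g_1-g_0| . \tag{3}
$$

### 2.3 Tail Models and Minimax Error

Fix $\alpha\in(1,2)$ and $m\in(0,1]$, and write $a=1/\alpha\in(1/2,1)$. We measure income in units of the public threshold, so the tail model applies above $1$. Let
$$
A_F(y)=e^y\,\bar F(e^{ay}),\qquad y>0 .
$$
This is the ratio of $\bar F$ to the Pareto tail $x^{-\alpha}$, on the scale $y=\alpha\log x$.

**Definition 2.1.** For $K\in\{1,2,\dots,\infty\}$, the class $\mathcal P_K$ consists of the distributions on $[0,\infty)$ such that $\mu(F)\ge m$, the function $A_F$ has $K$ derivatives, and $(-1)^jA_F^{(j)}\ge0$ for all integers $0\le j\le K$.

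The shape of $F$ below the threshold is unrestricted. Every $F\in\mathcal P_K$ satisfies
$$
\bar F(x)\le v(x):=\min(1,x^{-\alpha}).
$$
Bernstein's theorem says that a function with alternating derivatives of all orders is the Laplace transform of a positive measure (Widder 1941). Hence $\mathcal P_\infty$ consists of the distributions with mean at least $m$ such that
$$
\bar F(x)=\int_{[1,\infty)}x^{-\alpha t}\,\nu(dt),\qquad x\ge1, \tag{4}
$$
for a positive measure $\nu$ of mass at most one. In component $t$, the variable $\alpha\log x$ is exponential with rate $t$, and mean income is $t/(t-a)$.

For $X\sim F^n$, define
$$
R_K=\inf_{\mathcal M}\sup_{F\in\mathcal P_K}E|\mathcal M(X)-g(F)|,\qquad
R_K^\circ=\inf_{\mathcal M}\sup_{F\in\mathcal P_K}E|\mathcal M(X)-g(X)|,
$$
where the infima are over $(\epsilon,\delta)$-DP mechanisms.

We write $L=\log n$ and $\ell=\log(n\epsilon)$. Positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $\alpha$, $m$ and $K$. All theorems assume that $n\epsilon$ exceeds such a constant.

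## 3 Algorithms

We estimate $N(F)$ and $\mu(F)$ separately. For the mean, we replace each income $x$ by a bounded recoded value $h(x)$.

**Algorithm 1** (private Gini index from recoded incomes).

*Input:* incomes $X$, budget $\epsilon$, and a public function $h$ with $H=\sup|h|<\infty$.

1. Set $\tilde\mu=n^{-1}\sum_ih(x_i)+\mathrm{Lap}\big(4H/(n\epsilon)\big)$.
2. Independently, set $\tilde N=\int_0^\infty\min\{\bar F_n(x),v(x)\}^2dx+\mathrm{Lap}\big(4\alpha/\{(\alpha-1)n\epsilon\}\big)$.
3. Return $\tilde g$, the point of $[0,1]$ nearest to $1-\tilde N/\max(\tilde\mu,m)$.

Clipping is the choice $h(x)=\min(x,U)$. Under (4), we can do better by letting moderately large incomes stand in for the largest ones.

Let $\Pi=\{s\in\mathbb C:\Re s>0\}$. Call $B$ a *multiplier* if it is bounded and continuous on $\overline\Pi$, analytic on $\Pi$, and satisfies $B(a)=1$. Put
$$
q(s)=\frac{(1+a)^2\,s}{a(1+s)^2(s-a)},\qquad
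k_B(y)=-\frac1{2\pi}\int_{-\infty}^\infty q(i\xi)B(i\xi)e^{i\xi y}\,d\xi . \tag{5}
$$
The associated recoding is $h_B(x)=x$ for $x\le1$, and $h_B(x)=\Re\,k_B(\alpha\log x)$ for $x>1$.

Two explicit multipliers come from
$$
T_\tau(s)=\cosh(\tau\arccos s),\qquad\tau>0 .
$$
All inverse trigonometric functions and square roots are principal branches. Since $\cosh$ is even, $T_\tau$ continues analytically across $[1,\infty)$. There it equals $\cos(\tau\operatorname{arcosh}s)$, so its modulus is at most one. Also $|T_\tau(s)|\le\exp(\tau\,\Re\arccos s)$.

For $\epsilon\le n^{-1/2}$, we use
$$
B(s)=T_\tau(s)/T_\tau(a),\qquad e^{\pi\tau/2}=n\epsilon\sqrt\ell . \tag{6}
$$
For constant $\epsilon$, we use
$$
B(s)=T_{L/\pi}(2s-1)/T_{L/\pi}(2a-1). \tag{7}
$$
Section 4.4 supplies multipliers for the remaining budgets.

## 4 Analysis

Sections 4.1 and 4.2 give general upper and lower bounds. Sections 4.3 and 4.4 apply them to the tail models, and Section 4.5 treats $g(X)$.

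### 4.1 Error of Algorithm 1

**Lemma 4.1.** *Algorithm 1 is $(\epsilon,0)$-DP. For every $F\in\mathcal P_K$,*
$$
E|\tilde g-g(F)|\le C\left\{|E_Fh-\mu(F)|+\sqrt{\frac{1+E_Fh^2}{n}}+\frac{1+H}{n\epsilon}\right\}.
$$

*Proof.* Changing one record changes $\bar F_n$ by at most $1/n$ at each point. The two statistics therefore have sensitivities at most $2H/n$ and $(2/n)\int v=2\alpha/\{(\alpha-1)n\}$. Each step uses budget $\epsilon/2$.

Since $\bar F\le v$, we have $|\min(\bar F_n,v)^2-\bar F^2|\le2v|\bar F_n-\bar F|$. Thus $E|\tilde N-N(F)|\le C\{n^{-1/2}+(n\epsilon)^{-1}\}$. The algebra of (1) gives
$$
|\tilde g-g(F)|\le\{|\tilde N-N(F)|+|\tilde\mu-\mu(F)|\}/m .
$$
Finally, split $\tilde\mu-\mu(F)$ into bias, sampling error and noise. ∎

The next lemma ties these three errors to three parts of the half-plane.

**Lemma 4.2.** *For a multiplier $B$, let $B_0$, $B_{1/2}$ and $B_1$ be the suprema of $|B|$ on the imaginary axis, the line $\Re s=1/2$, and the ray $[1,\infty)$, respectively. For $F\in\mathcal P_\infty$,*
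$$
|E_Fh_B-\mu(F)|\le CB_1,\qquad E_Fh_B^2\le1+CB_{1/2}^2,\qquad\sup|h_B|\le1+CB_0 .
$$

*Proof.* The last bound holds because $q(s)=O(|s|^{-2})$.

The only pole of $q$ in $\Pi$ is at $a$, with residue one. For $t\ge1$, use Fubini's theorem and close the contour to the right to get
$$
\int_0^\infty te^{-ty}k_B(y)\,dy=-\frac t{2\pi i}\int_{-i\infty}^{i\infty}\frac{q(s)B(s)}{t-s}\,ds=\frac t{t-a}-tq(t)B(t).
$$
The first term is the mean of component $t$, and $tq(t)$ is bounded on $[1,\infty)$. Taking real parts and integrating against $\nu$ gives the bias bound.

Since $a>1/2$, the contour in (5) can be moved to $\Re s=1/2$. This gives $|k_B(y)|\le CB_{1/2}e^{y/2}$ and, by Plancherel's theorem,
$$
\int|k_B(y)|^2e^{-y}dy\le CB_{1/2}^2 .
$$
Use the pointwise bound for $y\le1$. For $y\ge1$, use the integral bound together with $te^{-ty}\le e^{-y}$. Hence $\int_0^\infty te^{-ty}|k_B|^2dy\le CB_{1/2}^2$ for every $t\ge1$. Integrating against $\nu$ completes the proof. ∎

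### 4.2 A Two-Point Lower Bound

Canonne et al. (2019) characterize private testing by splitting the difference between two distributions into a total variation part and a Hellinger part. We need the following elementary version of their idea. Here $\|\Delta\|$ is the total mass of $|\Delta|$.

**Lemma 4.3.** *Suppose $F_0,F_1\in\mathcal P_K$ satisfy $F_1-F_0=\Delta+\phi F_0$ as measures, where*
$$
\|\Delta\|\le\frac1{20n\epsilon},\qquad\int\phi\,dF_0=0,\qquad\int\phi^2dF_0\le\frac1{20n}.
$$
*Then $R_K\ge|g(F_1)-g(F_0)|/4$. If $\Delta=0$, the bound also holds for non-private estimators.*

*Proof.* Let $\bar\phi=\max(\phi,-1/2)$ and $\beta=\int(\bar\phi-\phi)\,dF_0$. Then $0\le\beta\le2\int\phi^2dF_0\le1/(10n)$. Thus $Q=(1+\bar\phi-\beta)F_0$ is a probability measure with $\chi^2(Q\|F_0)\le1/(20n)$, and
$$
\mathrm{TV}(Q^n,F_0^n)\le\tfrac12(e^{1/20}-1)^{1/2}<1/4 .
$$

Also $\|F_1-Q\|\le\|\Delta\|+2\beta\le1/(4n\epsilon)$. Samples from $F_1^n$ and $Q^n$ can therefore be coupled to differ in at most $1/(8\epsilon)$ records on average. By (2), the corresponding outputs are within total variation $3/16$.

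The outputs under $F_0^n$ and $F_1^n$ are thus within $1/2$, and (3) gives the claim. If $\Delta=0$, apply the $\chi^2$ bound directly to $F_1$. ∎

Our pairs will be supported on $[1,\infty)$, so that $1\le N_j\le\mu_j\le\alpha/(\alpha-1)$. Since $|N_1-N_0|\le(\mu_0+\mu_1)\sup|\bar F_1-\bar F_0|$, equation (1) gives
$$
|g(F_1)-g(F_0)|\ge c\,|\mu_1-\mu_0|-C\sup|\bar F_1-\bar F_0| . \tag{8}
$$

### 4.3 Finitely Many Shape Constraints

**Theorem 4.1.** *For each finite $K$,*
$$
c\,\ell^{-K}(n\epsilon)^{-(1-1/\alpha)}\le R_K\le C(n\epsilon)^{-(1-1/\alpha)} .
$$
*Algorithm 1 attains the upper bound by clipping at $U=(n\epsilon)^{1/\alpha}$.*

*Proof.* For $h(x)=\min(x,U)$, the bound $\bar F\le v$ gives bias at most $CU^{1-\alpha}$ and $E_Fh^2\le CU^{2-\alpha}$. Each term in Lemma 4.1 is then at most $CU/(n\epsilon)$.

For the lower bound, fix a smooth, nonzero $\chi\ge0$ supported in $[0,1]$. Let $F_0,F_1$ be supported on $[1,\infty)$, with mass $1/2$ at $1$ and
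$$
A_{F_0}(y)=\tfrac12e^{-y/\ell},\qquad A_{F_1}(y)=A_{F_0}(y)+\eta\,\ell^{-K}\chi(y-\ell).
$$
On $[\ell,\ell+1]$, we have $(-1)^jA_{F_0}^{(j)}\ge\ell^{-K}/(2e^2)$ for $0\le j\le K$. For a small constant $\eta$, the function $A_{F_1}$ therefore satisfies the sign constraints and defines a distribution in $\mathcal P_K$.

Differentiating $e^{-y}(A_{F_1}-A_{F_0})$ shows that $\|F_1-F_0\|\le C\eta\,\ell^{-K}/(n\epsilon)$. On the other hand,
$$
\mu_1-\mu_0=a\int_0^\infty e^{-(1-a)y}(A_{F_1}-A_{F_0})\,dy\ge c\eta\,\ell^{-K}(n\epsilon)^{-(1-a)} .
$$
Apply (8) and Lemma 4.3 with $\phi=0$, reducing $\eta$ if necessary. ∎

### 4.4 Mixtures of Pareto Tails

Define $\lambda$ by $n\epsilon=n^\lambda$, and put
$$
\kappa=\frac2\pi\arccos\frac1\alpha,\qquad r_*=\frac1\pi\arccos\Big(\frac2\alpha-1\Big),\qquad\lambda_*=\frac12+\frac1\pi .
$$
Strict concavity of $\arccos$ on $[0,1]$ shows that both $\kappa$ and $r_*$ exceed $1-a$. Also $\kappa<2/3$ and $r_*<1/2$.

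For $1/2<\lambda<\lambda_*$, let $\vartheta,\omega\in(0,\pi/2)$ solve
$$
\frac{\sin\vartheta}{\pi-\vartheta}=2\lambda-1,\qquad(\pi-\vartheta)\cos\omega+\arctan(\tan\vartheta\cos\omega)=\frac\pi\alpha . \tag{9}
$$
The left sides are strictly monotone in $\vartheta$ and $\omega$, with ranges $(0,2/\pi)$ and $(0,\pi)$, so the solution exists and is unique. Set
$$
r(\lambda)=\frac{\omega+(2\lambda-1)\arctan(\cos\vartheta\tan\omega)}\pi . \tag{10}
$$

To see where this exponent comes from, think of a multiplier with $|B(s)|\approx n^{u(s)-u(a)}$ for a subharmonic $u$. Lemmas 4.1 and 4.2 give error about $n^{-u(a)}$ if $u\le0$ on $[1,\infty)$, $u\le1/2$ on $\Re s=1/2$, and $u\le\lambda$ on $\Re s=0$. For $1/2<\lambda<\lambda_*$, the best $u$ meets the middle constraint on only part of its line. The following lemma, proved in the Appendix, describes that solution.

**Lemma 4.4.** *Let $1/2<\lambda<\lambda_*$. There are rays $\Sigma=\{1/2+i\xi:|\xi|\ge\xi_*\}$, with $\xi_*>0$, and an analytic function $\Phi$ on $\Omega_\lambda=\Pi\setminus(\Sigma\cup[1,\infty))$ with the following properties. It is continuous up to each side of the boundary and satisfies $\Phi(\bar s)=\overline{\Phi(s)}$. With $u=\Re\Phi$:*

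1. *$0\le u\le\lambda$. Moreover, $u=\lambda$ on the imaginary axis, $u=1/2$ on both sides of $\Sigma$, and $u=0$ on both sides of $[1,\infty)$.*
2. *$u\le1/2$ on the whole line $\Re s=1/2$.*
3. *$u$ is subharmonic on $\Pi$.*
4. *$|\Phi'(s)|\le\max(1,|s-1|^{-1/2})$, and $|u(s)-u(s')|\le4|s-s'|^{1/2}$ on $\overline\Pi$.*
5. *$\Phi(a)=r(\lambda)<\min(\kappa\lambda,r_*)$, and $r(\lambda)\to r_*$ as $\lambda\uparrow\lambda_*$.*

**Theorem 4.2.** *The minimax error over $\mathcal P_\infty$ satisfies the following bounds.*

*(a) If $\epsilon\le n^{-1/2}$, then*
$$
R_\infty\asymp\big(n\epsilon\sqrt{\log n\epsilon}\,\big)^{-\kappa}.
$$

*(b) If $n^{-1/2}<\epsilon<n^{1/\pi-1/2}$, then*
$$
c\,(\log n)^{-1/2}\,n^{-r(\lambda)}\le R_\infty\le C(\log n)^2\,n^{-r(\lambda)} .
$$

*(c) If $n^{1/\pi-1/2}\le\epsilon\le1$, then*
$$
c\,n^{-r_*}\le R_\infty\le C\min\{(\log n)^2,\,1/\epsilon\}\,n^{-r_*} .
$$
*The lower bound in (c) also holds without privacy.*

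By (c) with $\epsilon=1$, the non-private minimax rate is $n^{-r_*}$. Since $r(\lambda)<r_*$, and smaller budgets cannot reduce the error, privacy costs a power of $n$ for every fixed $\lambda<\lambda_*$. The threshold exponent is therefore sharp. For fixed $\lambda$ in regime (b), the error also exceeds $n^{-r_*}+(n\epsilon)^{-\kappa}$ by a power of $n$.

#### 4.4.1 Proof of the upper bounds

*Regime (a).* Use the multiplier (6), and let
$$
\rho=e^{-\tau\arccos a}=(n\epsilon\sqrt\ell)^{-\kappa}.
$$
Then $B_1\le2\rho$, $\tau\asymp\ell$ and $\rho\ge1/(n\epsilon)$. To obtain the correct logarithm, we bound $k_B$ more carefully than in Lemma 4.2. We have
$$
T_\tau(i\xi)=\tfrac12\sum_\pm e^{\pm\pi\tau/2}e^{\mp i\tau\operatorname{arsinh}\xi}.
$$
Thus (5) is a sum of two oscillatory integrals with phases $\theta(\xi)=\xi y\mp\tau\operatorname{arsinh}\xi$.

Van der Corput's lemma (Stein 1993, Chapter VIII, Section 1.2) states that, for a smooth real phase and a smooth amplitude $f$ on an interval $I$,
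$$
\Big|\int_Ie^{i\theta}f\Big|\le C\big(\inf_I|\theta''|\big)^{-1/2}\Big(\sup_I|f|+\int_I|f'|\Big).
$$
For $j\in\mathbb Z$, let $d_j=\min(2^j,4^{-j})$, and let $I$ be either interval on which $2^j\le|\xi|\le2^{j+1}$. On $I$,
$$
|\theta''|=\tau|\xi|(1+\xi^2)^{-3/2}\ge c\tau d_j .
$$
For $f(\xi)=q(i\xi)$, the last factor in the lemma is at most $Cd_j$, because $q(0)=0$ and $q$ decays quadratically.

Since $\sum_jd_j^{1/2}<\infty$, we obtain
$$
H\le1+C\rho\,\tau^{-1/2}e^{\pi\tau/2}\le C\rho\,n\epsilon .
$$
Finally, $E_Fh_B^2\le H^2$ and $n\epsilon\le\sqrt n$. Lemma 4.1 gives error at most $C\rho$.

*Regime (b).* We use the one-dimensional Ohsawa–Takegoshi (1987) theorem, with the constant of Błocki (2013). It states that, for any bounded subharmonic $\varphi$ on the unit disc, some analytic $f$ on the disc has $f(0)=1$ and $\int|f|^2e^{-\varphi}\le\pi e^{-\varphi(0)}$. The integral is with respect to area.

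Let $d=L^{-2}$ and $a'=a+d$. The map $z(s)=(s-a')/(s+a')$ takes $\Pi$ onto the disc. Apply the theorem to $\varphi=2Lu\circ z^{-1}$, and put $G(s)=f(z(s))z'(s)/z'(a')$. Then $G(a')=1$ and
$$
\int_\Pi|G|^2n^{-2u}\le Cn^{-2u(a')} .
$$

By property 4, $n^u$ varies by at most a constant factor over distances up to $2d$. For $s\in\overline\Pi$, apply the mean value inequality to $|G|^2$ on the disc of radius $d$ centered at $s+d$. It shows that $B(s)=G(s+d)$ is a multiplier with
$$
|B(s)|\le CL^2\,n^{u(s)-r(\lambda)} .
$$
By properties 1 and 2, each of $B_1$, $B_{1/2}/\sqrt n$ and $B_0/(n\epsilon)$ is at most $CL^2n^{-r(\lambda)}$. Since $r(\lambda)<1/2<\lambda$, Lemmas 4.1 and 4.2 give the claim.

*Regime (c).* Any mechanism from regime (b) is also private at a larger budget, and its error constant does not depend on $\lambda$. Letting its value of $\lambda$ increase to $\lambda_*$ gives the bound $CL^2n^{-r_*}$.

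The multiplier (7) has $B_1\le2n^{-r_*}$, $B_{1/2}\le2n^{1/2-r_*}$ and $B_0\le2n^{1-r_*}$. This holds because $\Re\arccos$ equals $\pi/2$ on the imaginary axis and never exceeds $\pi$. Its error is therefore at most $Cn^{-r_*}/\epsilon$. ∎

#### 4.4.2 Proof of the lower bounds

In each regime, choose a domain $\Omega$ and an analytic function $V$ as follows, with $\tau$ as in (6).

| Regime | $\Omega$ | $V(s)$ | $V(a)$ |
|---|---|---|---|
| (a) | $\Pi\setminus[1,\infty)$ | $e^{-\tau\arccos s}$ | $(n\epsilon\sqrt\ell)^{-\kappa}$ |
| (b) | $\Omega_\lambda$ | $n^{-\Phi(s)}$ | $n^{-r(\lambda)}$ |
| (c) | $\{\Re s>1/2\}\setminus[1,\infty)$ | $n^{-\arccos(2s-1)/\pi}$ | $n^{-r_*}$ |

In all cases $|V|\le1$, $V(\bar s)=\overline{V(s)}$, and $V$ is continuous up to each side of the boundary. Besides the two sides of $[1,\infty)$, the positively oriented boundary has at most two parts.

* The part $\Gamma_0$ is the imaginary axis, and is absent in (c). On it, $|V|=\rho_0$ and $|V'|\le C\ell\rho_0$. Here $\rho_0=(n\epsilon\sqrt\ell)^{-1}$ in (a), and $\rho_0=(n\epsilon)^{-1}$ in (b).
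* The part $\Gamma_{1/2}$ lies on $\Re s=1/2$, covers each point at most twice, and is absent in (a). On it, $|V|=n^{-1/2}$.

Let $\rho_*$ be the supremum of $|V|$ on these parts. Because $\kappa<1$ and $r(\lambda)<r_*<1/2$, the ratio $\rho_*/V(a)$ tends to zero uniformly as $n\epsilon\to\infty$.

Put $W(s)=V(s)/(1+s)^4$, and define a real signed measure on $[1,\infty)$ by
$$
\sigma(dt)=\frac{W(t+i0)-W(t-i0)}{2\pi i}\,dt .
$$
Its density has modulus at most $\pi^{-1}(1+t)^{-4}$. For $y\ge0$, apply the residue theorem on $\Omega$ to $W(s)/(s-a)$, $e^{-sy}W(s)$ and $se^{-sy}W(s)$. Large arcs contribute nothing, and $a$ is at distance at least $a-1/2$ from $\Gamma_0\cup\Gamma_{1/2}$. We obtain
$$
\int\frac{\sigma(dt)}{t-a}=W(a)+O(\rho_*),\qquad\sup_{y\ge0}\Big|\int e^{-ty}\sigma(dt)\Big|=O(\rho_*), \tag{11}
$$
and
$$
\int te^{-ty}\sigma(dt)=f_0(y)+f_{1/2}(y),\qquad f_j(y)=-\frac1{2\pi i}\int_{\Gamma_j}se^{-sy}W(s)\,ds . \tag{12}
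$$
Both $f_j$ are real, by symmetry.

Up to a constant, $f_0$ is the Fourier transform of $\xi\mapsto\xi W(i\xi)$. Plancherel's theorem gives $\|f_0\|_2\le C\rho_0$ and $\|yf_0\|_2\le C\ell\rho_0$. Applying Cauchy–Schwarz on $(0,\ell)$ and $(\ell,\infty)$ gives the first bound below. Plancherel's theorem on $\Re s=1/2$ gives the second:
$$
\int_0^\infty|f_0|\,dy\le C\sqrt\ell\,\rho_0,\qquad\int_0^\infty f_{1/2}^2\,e^y\,dy\le\frac Cn . \tag{13}
$$
The second bound also implies $\int_0^\infty|f_{1/2}|\,dy\le Cn^{-1/2}$.

Let $\nu_0$ have an atom of mass $1/3$ at $t=1$ and density $t^{-2}/3$ on $(1,\infty)$. For $0<\eta\le1$, the measure $\nu_1=\nu_0+\eta\sigma$ is positive with mass less than one. Define $F_j\in\mathcal P_\infty$ from $\nu_j$ by (4), placing the remaining mass at income $1$.

On the scale $y=\alpha\log x$, the law $F_0$ has mass $1/3$ at zero and density at least $e^{-y}/3$. Write $[f]$ for the signed measure with density $f$ on $(0,\infty)$ and mass $-\int_0^\infty f$ at zero. By (12),
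$$
F_1-F_0=\eta[f_0]+\eta[f_{1/2}] .
$$
Take $\Delta=\eta[f_0]$ and $\phi F_0=\eta[f_{1/2}]$. Then $\int\phi\,dF_0=0$, and (13) gives
$$
\|\Delta\|\le C\eta\sqrt\ell\,\rho_0,\qquad\int\phi^2dF_0\le C\eta^2/n .
$$
Lemma 4.3 therefore applies with $\eta$ a small constant in (a) and (c), and with $\eta=cL^{-1/2}$ in (b). In (c), $\Delta=0$.

Finally, $\mu_1-\mu_0=\eta a\int(t-a)^{-1}\sigma(dt)$. By (8) and (11),
$$
|g(F_1)-g(F_0)|\ge\eta\{cV(a)-C\rho_*\}\ge c\eta V(a)/2
$$
when $n\epsilon$ is large. This gives all three lower bounds. ∎

### 4.5 Gini Index of the Confidential Data

The statistic $g(X)$ also reflects the realized values of the few largest incomes. No tail model can recover these.

**Theorem 4.3.** *For every $K\in\{1,2,\dots,\infty\}$,*
$$
R_K^\circ\asymp R_K+n^{-(1-1/\alpha)} .
$$
*Every $(\epsilon,\delta)$-DP mechanism has $E|\mathcal M(X)-g(X)|\ge c\,n^{-(1-1/\alpha)}$ even at the single Pareto distribution $\bar F=v$. For $n^{1/\pi-1/2}\le\epsilon\le1$, we have $R_\infty^\circ\asymp n^{-(1-1/\alpha)}$.*

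*Proof.* By (1), $|g(X)-g(F)|\le(3/m)\int|\bar F_n-\bar F|$. Also $E|\bar F_n-\bar F|\le\min(2v,\sqrt{v/n})$. Splitting the integral at $x=n^a$ gives $E|g(X)-g(F)|\le Cn^{a-1}$. Hence
$$
|R_K^\circ-R_K|\le Cn^{a-1}. \tag{14}
$$

Now take $\bar F=v$, with mean $\mu$, and let $U=n^a$. Form $X'$ from $X\sim F^n$ by replacing a uniformly chosen record with an independent draw conditioned to exceed $U$. Since $\bar F(U)=1/n$, the law of $X'$ has density $J(x)=\#\{i:x_i>U\}$ with respect to $F^n$.

Consider the event
$$
\mathcal E=\{\max_ix_i\le U/2,\ \bar x\le2\mu\}.
$$
By the law of large numbers, $\Pr(\mathcal E)\to\exp(-2^\alpha)>0$. On $\mathcal E$, we have $J(X')=1$ and $D:=\bar x'-\bar x\ge U/(2n)$.

The quantity $N(F_n)=n^{-2}\sum_{i,j}\min(x_i,x_j)$ is at least one, and the replacement raises it by at most $(2\bar x+D)/n$. For large $n$, equation (1) therefore gives, on $\mathcal E$,
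$$
g(X')-g(X)\ge\frac{D/(2\mu)-(4\mu+D)/n}{2\mu+D}\ge\frac{D/(4\mu)}{2\mu+D}\ge c\,n^{a-1}.
$$

Let $\operatorname{err}(x)=E|\mathcal M(x)-g(x)|$ for fixed $x$. By (2) and (3), $\operatorname{err}(X)+\operatorname{err}(X')\ge cn^{a-1}$ on $\mathcal E$. Moreover,
$$
E\{\operatorname{err}(X')1_{\mathcal E}\}\le E\{\operatorname{err}(X')1_{J(X')=1}\}=E\{\operatorname{err}(X)1_{J(X)=1}\}\le E\operatorname{err}(X).
$$
Thus $2E\operatorname{err}(X)\ge cn^{a-1}\Pr(\mathcal E)$, which proves the second claim. Together with (14), it proves the first. The last claim follows from Theorem 4.2(c) and $r_*>1-a$. ∎

## 5 Illustration

Lan and Reiter add noise with scale proportional to $S(X)/\epsilon$. In their experiments, $S(X)$ comes from their Theorem 4.4. With lower income bound zero and an upper bound that clips no record, it is at least $\max_ix_i/(n\bar x)$. For Pareto incomes with exponent $\alpha$, this ratio has exact order $n^{-(1-1/\alpha)}$ in probability.

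Over $\mathcal P_\infty$ with $\epsilon\ge n^{1/\pi-1/2}$, Theorem 4.3 shows that the factor $1/\epsilon$ can be removed. It also shows that the remaining factor $n^{-(1-1/\alpha)}$ cannot be improved, even by an agency that knows the Pareto distribution exactly.

The table evaluates the rates at $\alpha=3/2$. An entry $p$ denotes error $n^{-p}$, up to logarithmic factors. The columns $\lambda=0.650$ and $\lambda=0.735$ correspond to $\vartheta=\pi/4$ and $\vartheta=3\pi/8$ in (9).

| $\lambda$, where $\epsilon=n^{\lambda-1}$ | 0.500 | 0.650 | 0.735 | 0.818 | 1 |
|---|---|---|---|---|---|
| Lan–Reiter noise scale, at best | −0.167 | −0.017 | 0.069 | 0.152 | 0.333 |
| Optimum for finite $K$ (clipping) | 0.167 | 0.217 | 0.245 | 0.273 | 0.333 |
| Optimum for mixtures, target $g(F)$ | 0.268 | 0.343 | 0.376 | 0.392 | 0.392 |
| Optimum for mixtures, target $g(X)$ | 0.268 | 0.333 | 0.333 | 0.333 | 0.333 |

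For example, take $\epsilon=n^{-1/3}$, so that $\lambda=2/3$. The smooth sensitivity noise does not tend to zero, and clipping gives the rate $n^{-2/9}$. Under the mixture model, Algorithm 1 with a suitable multiplier releases $g(X)$ with error of order $n^{-1/3}$. This is the best order possible even at $\epsilon=1$.

## 6 Discussion

In the models considered here, the benefit of tail extrapolation depends sharply on what is assumed. Finitely many shape constraints leave the clipping exponent unchanged. The Pareto mixture model improves it, and lets the budget fall to about $n^{-0.18}$ with no change in the exponent. Because the lower bounds cover all mechanisms, they also apply to any post-processing of a privately released clipped index.

Several limitations remain. Logarithmic gaps persist in Theorem 4.1, in Theorem 4.2(b), and in Theorem 4.2(c) when $\epsilon\to0$. The multipliers (6) and (7) are explicit, but those for intermediate budgets come from an existence theorem. We have not optimized constants or assessed performance at realistic sample sizes.

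Finally, Lan and Reiter's mechanism needs no distributional model. Our accuracy guarantees require one, with $\alpha$, $m$ and the threshold known, although the privacy guarantee holds regardless. We do not know what it costs to adapt privately to these quantities.

## A Appendix: Proof of Lemma 4.4

### A.1 The conformal map

Take $\vartheta$ from (9). Put $b=\cot\vartheta$ and $p=1-\vartheta/\pi\in(1/2,1)$. On $\Pi$, define the Schwarz–Christoffel map
$$
\psi(\zeta)=p\zeta+\frac1\pi\arctan\frac\zeta b,\qquad\psi'(\zeta)=p\,\frac{\zeta^2+t_*^2}{\zeta^2+b^2},\qquad t_*=\Big(b^2+\frac b{\pi p}\Big)^{1/2}.
$$
It has positive real part, increases along the positive real axis, and satisfies $\psi(1)=1$. It extends continuously to the boundary as a map into the Riemann sphere, with
$$
\psi(it)=\begin{cases}i\{pt+\pi^{-1}\operatorname{artanh}(t/b)\},&|t|<b,\\[2pt]\tfrac12+i\{pt+\pi^{-1}\operatorname{artanh}(b/t)\},&|t|>b.\end{cases}
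$$

Let $\xi_*=\Im\psi(it_*)>0$. The boundary values trace the imaginary axis once. They trace each ray of $\Sigma$ once in each direction, turning at $t=\pm t_*$. Map both half-planes to the unit disc and apply the argument principle. It shows that each point of $\Pi\setminus\Sigma$ has exactly one preimage in $\Pi$.

No point of $\Sigma$ has a preimage in $\Pi$. Otherwise, by the open mapping theorem, some nearby point off $\Sigma$ would have two preimages: one near that interior point and one near the boundary. Thus $\psi$ maps $\Pi$ conformally onto $\Pi\setminus\Sigma$. It preserves $[1,\infty)$ and the sign of the imaginary part.

For $s\in\Omega_\lambda$, let $\zeta=\psi^{-1}(s)$ and $w=\arccos\zeta$. Then $0<\Re w<\pi/2$, so $\Re\tan w>0$. Therefore
$$
\Phi(s)=\frac{w+(2\lambda-1)\arctan(\cos\vartheta\tan w)}\pi \tag{15}
$$
is analytic and has the required symmetry. As a function of $\zeta$, it is continuous up to each side of the boundary except at $\pm ib$ and $\infty$. These points all correspond to $s=\infty$.

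Using $2\lambda-1=\sin\vartheta/(\pi p)$, we find
$$
\frac{d\Phi}{dw}=\frac1\pi\Big\{1+\frac b{\pi p(b^2+\zeta^2)}\Big\}=\frac{\psi'(\zeta)}{\pi p}.
$$
Since $ds/dw=-\psi'(\zeta)\sin w$, the factor $\psi'$ cancels:
$$
\Phi'(s)=-\frac1{\pi p\sqrt{1-\zeta^2}} . \tag{16}
$$
The first equation in (9) was chosen to produce this cancellation, which keeps the gradient bounded at the tips of $\Sigma$.

### A.2 Verification of the five properties

*Property 1.* On $\Pi$, the real part of $\arctan$ lies in $(0,\pi/2)$. Its boundary value at $it$ is $0$ for $|t|<1$ and $\pi/2$ for $|t|>1$. Hence (15) gives $0<u<\lambda$ in $\Omega_\lambda$.

On $[1,\infty)$, $w$ is imaginary and $|\tan w|<1$, so $u=0$. At $\zeta=it$, we have $\Re w=\pi/2$ and
$$
\cos\vartheta\tan w=\frac{\cos\vartheta\sqrt{1+t^2}}{it}.
$$
This has modulus greater than one exactly when $|t|<b$. Thus $u=\lambda$ on the imaginary axis and $u=1/2$ on $\Sigma$. In particular, $u$ extends continuously to $\overline\Pi$.

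*Property 2.* Let $s=1/2+i\xi$ with $0<\xi<\xi_*$. Then $\zeta$ lies in the open first quadrant, so $\Im(1-\zeta^2)^{-1/2}>0$. By (16), $\partial u/\partial\xi=-\Im\Phi'>0$. Hence $u$ increases strictly along this segment to its value $1/2$ at the tip. The lower segment is symmetric.

*Property 3.* The function $u$ is harmonic on $\Omega_\lambda$. It satisfies the sub-mean inequality on $[1,\infty)$, where it attains its minimum.

The derivative $\psi'(it)$ is negative for $b<|t|<t_*$ and positive for $|t|>t_*$. These ranges therefore correspond to the left and right sides of $\Sigma$, respectively. By (16), the horizontal derivative of $u$ there is
$$
-\frac1{\pi p\sqrt{1+t^2}},
$$
which is larger on the right side. The distributional Laplacian of $u$ is thus positive along $\Sigma$ away from the tips. The two tips are removable, because $u$ is continuous and bounded.

*Property 4.* By (16), $|\Phi'|\le(2/\pi)|1-\zeta|^{-1/2}$, which is less than one when $|\zeta-1|\ge1/2$.

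For $\Re\zeta\ge1/2$, we have $|\zeta^2+b^2|=|\zeta-ib|\,|\zeta+ib|\ge b/2$. Hence $|\psi'|\le1+2/\pi<2$ there. When $|\zeta-1|<1/2$, it follows that $|s-1|\le2|\zeta-1|$, and so $|\Phi'|\le|s-1|^{-1/2}$.

Integrating along segments gives the Hölder bound for $|s-s'|\le1$. For larger distances it follows from $0\le u\le1$.

*Property 5.* The second equation in (9) says that $\psi(\cos\omega)=a$. Hence $\Phi(a)=r(\lambda)$.

The function $u-\pi^{-1}\Re\arccos(2s-1)$ is bounded and harmonic on $\{\Re s>1/2\}\setminus[1,\infty)$. It is nonpositive on the boundary and negative at $s=1/2$. The maximum principle gives $r(\lambda)<r_*$.

Similarly, $u-(2\lambda/\pi)\Re\arccos s$ is bounded and subharmonic on $\Pi\setminus[1,\infty)$. It vanishes at all finite boundary points and tends to $1/2-\lambda<0$ along $\Sigma$. It is therefore negative at $a$, which gives $r(\lambda)<\kappa\lambda$.

Finally, $\vartheta\to\pi/2$ as $\lambda\uparrow\lambda_*$. The second equation in (9) forces $\cos\omega\ge a-1/2>0$, so its arctangent term tends to $\pi/2$. Thus $\cos\omega\to2a-1$ and $\cos\vartheta\tan\omega\to0$. Equation (10) now gives $r(\lambda)\to r_*$. ∎
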